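# Deterministic Robust CUR Decomposition: Theory and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a matrix $D=L+S$ a deterministic algorithm must read in order to recover $L$. Here $L\in\mathbb R^{m\times n}$, $m\ge n$, has rank $r$ and incoherence $\mu$, and $S$ corrupts at most an $\alpha$ fraction of each row and column. When $\alpha\mu r$ is below an absolute constant and $\mu\ge 8$, the answer is
$$\Theta\big(\min\{mn,\ \alpha\mu r\,mn+\mu r\log(\mu r)\,m\}\big)$$
entries. The upper bound holds for all $\mu$ and is independent of the condition number. It is attained by an adaptive CUR algorithm that starts from one fixed set of entries, succeeds on every input, and runs in polynomial time on rational data. Without outliers, this gives universal matrix completion with nearly linear dependence on the rank. We also prove that deterministic column selection cannot preserve $O(\alpha)$-sparsity of the outliers without reading a constant fraction of $D$. Our algorithm does not need sparsity to be preserved.

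## 1. Introduction

A matrix $L$ of rank $r$ is determined by a few of its rows and columns. If $L(I,J)$ is an invertible $r\times r$ submatrix, then
$$L=L(:,J)\,L(I,J)^{-1}L(I,:).$$
This is the CUR, or skeleton, decomposition [11]. In Robust PCA (RPCA) [7, 8] one observes $D=L+S$, where $S$ is sparse but arbitrarily large, and the rows and columns of $D$ can no longer be used as they stand.

Cai, Hamm, Huang and Needell [6] introduced Robust CUR decompositions for this setting. They sample rows and columns uniformly, show that incoherence and sparsity pass to the samples, and clean the samples by RPCA. They also study greedy deterministic selection, for which the outliers may concentrate on the chosen columns, and they leave open how to guarantee sparsity in that case.

Behind that problem lies a more basic one. Guarantees based on random sampling hold for a matrix fixed before the sample is drawn. Can one method read a small part of $D$ and succeed for *every* incoherent $L$ and *every* sparse $S$, even if both are chosen with full knowledge of the method? We show that it can, and we determine the number of entries required up to a constant factor.

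### 1.1. Main Ideas

Our algorithm grows a known subspace of the range of $L$ by alternating two steps.

The first step finds a column outside the known subspace by testing every column on a few entries. For this we need one set of positions that meets the support of every nonzero incoherent matrix. Such a matrix has many disjoint skeletons, so one skeleton carries only a small share of its nonzero entries. Matrices with small support, which are the hardest to detect, therefore depend on few parameters, and a union bound becomes possible.

The second step cleans the columns found so far. These need not form an incoherent matrix, and an entire row of them may be corrupted. We give each column its own error radius, divide the column by that radius, and predict it by ridge regression on the rescaled columns. A good fit certifies that the radius can be halved. The process stalls only if no subspace holds many of the columns relative to its dimension, and this limits the number of columns read.

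### 1.2. Main Contributions

1. We determine the deterministic query complexity of RPCA up to absolute constants (Theorem 3.1). Apart from an additive term, the fraction of $D$ that must be read is proportional to $\alpha\mu r$.
2. We give an algorithm that attains the bound and returns an exact CUR decomposition with $r$ rows and $r$ columns (Theorem 3.5). It tolerates the optimal order $\alpha\asymp1/(\mu r)$.
3. For $\alpha=0$, it completes every incoherent matrix from $O(\mu r\log(2\mu r)\,m)$ entries. The key is that a single random set of this size sees a proportional share of the support of every incoherent matrix (Theorem 4.5).
4. We show that the sparsity guarantee asked for in [6] requires $\Omega(mn)$ queries (Proposition 3.7).

The optimal starting set is drawn at random once and may then be published and reused, so the algorithm is nonuniform. Expander graphs give explicit starting sets, of optimal size when $\alpha n\ge\mu r$. As in [6], the model has no dense noise. Our results are theoretical, and the constants are not optimized.

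### 1.3. Prior Art

Deterministic RPCA guarantees for $\alpha=O(1/(\mu r))$ are known when all of $D$ is read [15, 19]. The guarantees for subsampled methods in [6, 9, 18] use a random sample independent of the input. Faster iterative CUR methods appear in [5, 12].

For completion without outliers, Bhojanapalli and Jain [4] obtain a guarantee for all matrices at once from $O(\mu^2r^2n)$ entries of an $n\times n$ matrix, under an additional strong incoherence assumption. We use adaptivity to remove that assumption and the quadratic dependence on $\mu r$. Approximate completion from expanders is studied in [14], and identifiability of generic matrices from corrupted deterministic patterns in [2]. The scheme of testing a column and reading it in full when it fails comes from Krishnamurthy and Singh [16]; see also [3]. Their guarantees are probabilistic and concern a fixed matrix.

We borrow several other ideas. Counting low-rank matrices through sparse row and column bases is due to Golovnev, Regev and Weinstein [10], and was combined with zero-pattern bounds in [1]. Double sampling is from [22]. Thresholding that keeps the error inside the support of $S$ is from [19]. The alternative between balanced leverage scores and a crowded subspace appears in [13].

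## 2. Preliminaries and Layout

Throughout, $m\ge n$, logarithms are natural, and $L=W\Sigma V^T$ is the compact SVD of $L$. The symbol $\|\cdot\|_0$ counts nonzero entries.

**Definition 2.1.** A matrix $L$ of rank $r$ is *$\mu$-incoherent* if
$$\max_i\|W^Te_i\|_2^2\le \frac{\mu r}{m}\quad\text{and}\quad\max_j\|V^Te_j\|_2^2\le \frac{\mu r}{n}.\tag{A1}$$
We write $\nu:=\mu r$ and assume $\nu\le n$.

**Definition 2.2.** A matrix $S$ is *$\alpha$-sparse* if
$$\max_i\|S(i,:)\|_0\le\alpha n\quad\text{and}\quad\max_j\|S(:,j)\|_0\le\alpha m.\tag{A2}$$

**Definition 2.3.** A pair $(L,S)$ satisfying (A1) and (A2) is *admissible*. The *deterministic query complexity* $Q=Q(m,n,r,\mu,\alpha)$ is the least $q$ for which some deterministic algorithm outputs $L$ for every admissible pair after reading at most $q$ entries of $D=L+S$. Each query may depend on earlier answers, and computation is free.

A subspace $\mathcal W\subseteq\mathbb R^m$ is *$\nu$-flat* if the diagonal entries of its orthogonal projector are at most $\nu/m$, and likewise in $\mathbb R^n$. Thus (A1) says that the column and row spaces of $L$ are $\nu$-flat. A *pivot set* of $\mathcal W$ is a set $I$ for which $w\mapsto w(I)$ is a bijection from $\mathcal W$ to $\mathbb R^I$.

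We use two classical results.

**Theorem 2.4** (Edmonds; see [21, Chapter 42]). *A family of vectors indexed by a finite set $G$, with rank function $\operatorname{rk}$, contains $h$ disjoint bases of its span if and only if*
$$|G\setminus T|\ge h\,(\operatorname{rk}G-\operatorname{rk}T)\quad\text{for all }T\subseteq G.$$
*In that case, any union of $h$ disjoint independent sets can be enlarged to a union of $h$ disjoint bases. For rational vectors, these bases can be found in polynomial time.*

**Theorem 2.5** (Rónyai, Babai and Ganapathy [20]). *If $f_1,\dots,f_N$ are polynomials of degree at most $\delta$ in $z$ variables, then the set $\{l:f_l(x)\ne0\}$ takes at most $\binom{N\delta+z}{z}$ values as $x$ varies.*

### 2.1. Organization

Section 3 states the results and algorithms. Section 4 constructs the starting set. Appendix A analyzes the algorithms and proves the upper bound. Appendix B treats expanders, and Appendices C and D contain the lower bounds.

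## 3. Main Results

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Suppose $\alpha\nu\le2^{-10}$, and put*
$$q_*=\min\{mn,\ \alpha\nu\,mn+\nu\log(2\nu)\,m\}.$$
*Then:*

1. *$Q\le Cq_*$.*
2. *If $\mu\ge8$, then $Q\ge cq_*$. This remains true if $L$ has condition number one and the output need only satisfy $\|\widehat L-L\|_2<\|L\|_2$.*

Some bound on $\alpha\nu$ is necessary. For $\alpha\nu\ge2$, a whole block of the matrices in Appendix C is $\alpha$-sparse, and recovery is impossible. Adaptivity is also necessary (Remark C.1).

### 3.1. Probe Sets

For $\Omega\subseteq[m]\times[n]$, write $\Omega_j=\{i:(i,j)\in\Omega\}$.

**Definition 3.2.** An index $j$ is *blind* for a subspace $\mathcal W\subseteq\mathbb R^m$ if some nonzero $w\in\mathcal W$ has at most $2\alpha m$ nonzero entries in $\Omega_j$. We call $\Omega$ a *probe set* if every $\nu$-flat subspace $\mathcal W$ has at most $n\dim(\mathcal W)/(4\nu)$ blind indices.

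**Theorem 3.3.** *There is an absolute constant $C_1$ such that the following holds. Let $\Omega$ contain each position independently with probability $p$, where*
$$16\alpha\nu+\frac{C_1\nu\log(2\nu)}{n}\le p\le 1.$$
*With probability at least $1-e^{-m/(8\nu)}$, $\Omega$ is a probe set and $|\Omega|\le2pmn$.*

There is also a sufficient condition that can be checked directly.

**Proposition 3.4.** *Let $N\le n$. Let $G\in\{0,1\}^{N\times N}$ have all row and column sums equal to $d>4\alpha\nu N$, and suppose $\sigma_2(G)\le d/(8\nu)$. Then $\Omega=\{(i,j):G_{i\bmod N,\;j\bmod N}=1\}$ is a probe set with $|\Omega|\le 2dmn/N$.*

Ramanujan graphs [17] have $\sigma_2(G)\le2\sqrt d$, so for them $d\ge256\nu^2$ gives the spectral condition. Such a graph with $N\asymp n$ and $d\asymp\alpha\nu n+\nu^2$ yields $|\Omega|=O(\alpha\nu mn+\nu^2m)$.

### 3.2. Deterministic Robust CUR Decomposition

Assume $1/n\le\alpha\le2^{-10}/\nu$; smaller $\alpha$ is handled in Appendix A. Set
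$$a=\lfloor\alpha m\rfloor,\qquad b=\lfloor\alpha n\rfloor,\qquad g=4a,\qquad K=128b.$$
The algorithm maintains three objects:

- a subspace $\mathcal U$ spanned by exactly recovered columns $L(:,J)$;
- a set $I=I_1\cup\dots\cup I_g$ of fully read rows, where the $I_q$ are disjoint pivot sets of $\mathcal U$;
- a pool $P$ of columns that have been read but not yet recovered.

Column $j$ *passes* if some $u_j\in\mathcal U$ differs from $D(:,j)$ in at most $a$ positions of $I\cup\Omega_j$. Otherwise it *fails*. Such a $u_j$ agrees with $D(:,j)$ on all of some $I_q$, so it is found by trying $g$ interpolants.

**Algorithm 1** (Deterministic Robust CUR).

*Input:* access to $D$, the parameter $\alpha$, and a probe set $\Omega$.

1. Read $D$ on $\Omega$. Set $\mathcal U=\{0\}$ and $J=P=I_1=\dots=I_g=\emptyset$.
2. While some column outside $P$ fails:
   - (a) Read the first such column and add its index to $P$.
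   - (b) Call $\mathrm{Clean}(\mathcal U,P)$ repeatedly until it stalls. Whenever it returns $(l,L(:,l))$, remove $l$ from $P$. If $L(:,l)\notin\mathcal U$, also add $l$ to $J$, update $\mathcal U$, enlarge $I$ to a union of $g$ disjoint pivot sets of $\mathcal U$, and read the new rows.
3. Output $\widehat L=[u_1,\dots,u_n]$, $I_1$ and $J$.

We state the subroutine for *$\tau$-bit input*, meaning that the entries of $L$ and $S$ are fractions whose numerators and denominators are at most $2^\tau$ in absolute value. Let $\Pi$ be the orthogonal projector onto $\mathcal U^\perp$.

**Algorithm 2** ($\mathrm{Clean}(\mathcal U,P)$).

1. Set $M=D(:,P)$ and $\varepsilon_j=1+3\|D(:,j)\|_1$ for $j\in P$.
2. Let $X$ have columns $M(:,j)/\varepsilon_j$. For each $j\in P$, minimize over $x\in\mathbb R^P$ the function
$$\varphi_j(x)=K\|x\|_2^2+\frac1{4a}\|\Pi X(e_j-x)\|_2^2 .$$
3. If no minimum is at most $2$, then *stall*. Otherwise take the first $j$ whose minimizer $x$ has $\varphi_j(x)\le2$, and set $y=\varepsilon_j\big(Xe_j-\Pi X(e_j-x)\big)$.
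4. For each $i$, set $M_{ij}=D_{ij}$ if $|D_{ij}-y_i|\le\varepsilon_j/4$. Otherwise let $M_{ij}$ be a multiple of $\varepsilon_j/2$ nearest to $y_i$. Then halve $\varepsilon_j$.
5. If $\varepsilon_j<2^{-2\tau-1}$, return $j$ and $M(:,j)$, with each entry rounded to the nearest fraction of denominator at most $2^\tau$. Otherwise go to Step 2.

**Theorem 3.5.** *Let $1/n\le\alpha\le2^{-10}/\nu$, and let $\Omega$ be a probe set. For every admissible pair, Algorithm 1 returns $\widehat L=L$, together with sets satisfying $|I_1|=|J|=r$ and*
$$L=L(:,J)\,L(I_1,J)^{-1}L(I_1,:).$$
*Besides $\Omega$, it reads at most $4\alpha rm$ rows and $129\alpha rn$ columns. On $\tau$-bit input, it runs in time polynomial in $m$ and $\tau$.*

**Remark 3.6.** For arbitrary real input, omit the stopping rule in Step 5. If Algorithm 2 never stalls, some column is updated infinitely often. In that case it returns the first such index and the limit of that column of $M$. No entries are read in the process, so Definition 2.3 permits it.

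### 3.3. Deterministic Column Selection

An algorithm that reads all of $D$ can compute $S$ before it selects columns. The next result shows that, for the sparsity guarantee sought in [6], reading a constant fraction of $D$ is unavoidable.

**Proposition 3.7.** *Let $\alpha n\ge4$ and $1\le\gamma\le1/(16\alpha)$. Suppose that, for every $\alpha$-sparse $S$, a deterministic algorithm selects a nonempty set $J$ with $|J|\le n/(4\gamma)$ such that $S(:,J)$ is $\gamma\alpha$-sparse. Then it reads more than $mn/(512\gamma^2)$ entries for some $S$, even if $L$ is known to it.*

Thus, when $q_*=o(mn)$, recovering $L$ is asymptotically cheaper than finding a few columns on which $S$ remains $O(\alpha)$-sparse.

## 4. Passing Properties to Skeletons

In this section we show that incoherence gives many disjoint skeletons and that sparsity passes to one of them. We then deduce Theorem 3.3.

### 4.1. Incoherence

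**Lemma 4.1.** *Let $\mathcal W\subseteq\mathbb R^m$ be $\nu$-flat. Then:*

1. *Every subspace of $\mathcal W$ is $\nu$-flat.*
2. *$\|w\|_\infty\le\sqrt{\nu/m}\,\|w\|_2$ for all $w\in\mathcal W$.*
3. *At least $m\dim(\mathcal W)/\nu$ coordinates are not identically zero on $\mathcal W$. Every nonzero $w\in\mathcal W$ has $\|w\|_0\ge m/\nu$.*
4. *$\mathcal W$ has $\lfloor m/\nu\rfloor$ disjoint pivot sets.*

*Proof.* Let $H$ be the projector onto $\mathcal W$. The projector onto a subspace is at most $H$ in the semidefinite order, which gives (1). For (2), note that $|w_i|=|\langle He_i,w\rangle|\le\sqrt{H_{ii}}\,\|w\|_2$. For (3), the numbers $H_{ii}\le\nu/m$ sum to $\dim\mathcal W$. The second claim follows by applying this to the span of $w$.

For (4), consider the rows of a basis matrix of $\mathcal W$. Given $T\subseteq[m]$, the vectors of $\mathcal W$ that vanish on $T$ form a subspace of dimension $\dim\mathcal W-\operatorname{rk}T$. By (1) and (3),
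$$m-|T|\ge(m/\nu)(\dim\mathcal W-\operatorname{rk}T).$$
Now apply Theorem 2.4. ∎

### 4.2. Sparsity

**Definition 4.2.** Let $\theta\ge2$. A nonzero $E\in\mathbb R^{m\times n}$ is *$\theta$-redundant* if its rows contain at least $m/\theta$ disjoint bases of its row space and its columns contain at least $n/\theta$ disjoint bases of its column space. Let $\mathcal E(t,v)$ be the set of such matrices with rank $t$ and $\lfloor\theta\|E\|_0/n\rfloor=v$.

By Lemma 4.1, every matrix satisfying (A1) is $2\nu$-redundant.

**Lemma 4.3.** *Every $E\in\mathcal E(t,v)$ has a decomposition $E=E(:,J)E(I,J)^{-1}E(I,:)$ with $|I|=|J|=t$ and*
$$\|E(:,J)\|_0\le v,\qquad\|E(I,:)\|_0\le v.$$
*Moreover, $v\ge t$ and $v\ge tm/\theta$.*

*Proof.* Let $J$ be the sparsest of the disjoint column bases and $I$ the sparsest of the disjoint row bases. They carry at most $\theta\|E\|_0/n$ and $\theta\|E\|_0/m$ nonzero entries, respectively, and $m\ge n$. A row basis and a column basis always meet in an invertible submatrix, which gives the decomposition.

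A nonzero column cannot vanish on a row basis. Hence each of the $t$ columns of $E(:,J)$ has at least $\max\{1,m/\theta\}$ nonzero entries. ∎

**Lemma 4.4.** *Let $d\ge\max\{\theta,101\}$, and let $\Gamma$ be a set of at most $4dm$ positions. As $E$ ranges over $\mathcal E(t,v)$, the set $\operatorname{supp}(E)\cap\Gamma$ takes at most $d^{10v}$ values.*

*Proof.* We may assume the class is nonempty. We describe $E$ by the skeleton of Lemma 4.3.

Since $t\log m\le t\log\theta+tm/\theta\le v\log(e\theta)$, there are at most $m^{2t}\le(e\theta)^{2v}$ choices of $(I,J)$.

The rows $I$ and columns $J$ together contain at most $2tm\le2\theta v$ positions, of which at most $2v$ are nonzero. The number of choices for the nonzero positions is at most $\theta^{2v}(1+1/\theta)^{2\theta v}\le(e\theta)^{2v}$.

Fix these choices and regard the nonzero entries of the skeleton as variables. Then $E_{ij}\neq0$ if and only if
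$$E(i,J)\operatorname{adj}(E(I,J))\,E(I,j)\ne0 .$$
This expression is a polynomial of degree at most $t+1$ in at most $2v$ variables. Also
$$\frac{|\Gamma|(t+1)}{2v}\le\frac{4dmt}{v}\le4d\theta .$$
By Theorem 2.5, there are at most $(e(1+4d\theta))^{2v}$ patterns on $\Gamma$.

The product of the three bounds is $(e^3\theta^2(1+4d\theta))^{2v}\le(5e^3d^4)^{2v}\le d^{10v}$. ∎

### 4.3. Uniform Sampling

**Theorem 4.5.** *There is an absolute constant $C_0$ such that the following holds. Let $\Omega$ contain each position independently with probability $p$, where $C_0\theta\log(\theta)/n\le p\le1$. With probability at least $1-e^{-m/\theta}$, we have $|\Omega|\le2pmn$ and*
$$|\operatorname{supp}(E)\cap\Omega|>\tfrac p8\|E\|_0\quad\text{for every $\theta$-redundant }E.\tag{4.1}$$

*Proof.* Put $d=pn$. Choose $C_0$ so large that the hypothesis implies $d/\theta\ge250\log d\ge1000$. Fix $t$ and $v$, and let $\mathcal B$ be the event that $|\Omega|\le2dm$ and some $E\in\mathcal E(t,v)$ violates (4.1). Every matrix in this class satisfies $p\|E\|_0\ge vd/\theta\ge1000$.

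Let $\Omega'$ be an independent copy of $\Omega$. Given $\Omega$ in $\mathcal B$, fix a violating $E$. By Chebyshev's inequality, with probability at least $1/2$ we have both $|\operatorname{supp}(E)\cap\Omega'|\ge p\|E\|_0/2$ and $|\Omega'|\le2dm$.

Hence $\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal B')$, where $\mathcal B'$ is the following event: the set $\Gamma=\Omega\cup\Omega'$ has at most $4dm$ elements, and for some $E\in\mathcal E(t,v)$ the set $T=\operatorname{supp}(E)\cap\Gamma$ satisfies
$$|T\cap\Omega'|\ge4|T\cap\Omega|\quad\text{and}\quad y:=|T\cap\Omega|+|T\cap\Omega'|\ge\frac{vd}{2\theta}.\tag{4.2}$$

Condition on $\Omega\cup\Omega'$ and $\Omega\cap\Omega'$. Each position of the symmetric difference then goes to $\Omega$ or $\Omega'$ by an independent fair coin. For a fixed $T$, the number $y$ is determined, and $|T\cap\Omega'|-|T\cap\Omega|$ is a sum of at most $y$ independent signs. Under (4.2) this sum is at least $3y/5$. By Hoeffding's inequality, (4.2) has probability at most $e^{-9y/50}\le e^{-0.09vd/\theta}$. Lemma 4.4 now gives
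$$\mathbb P(\mathcal B)\le2d^{10v}e^{-0.09vd/\theta}\le2e^{-0.05vd/\theta}\le2e^{-50v}.$$

By Lemma 4.3, only classes with $t\le v$ and $v\ge m/\theta$ are nonempty. Summing over these gives at most $\frac12e^{-m/\theta}$. Finally, Chernoff's bound gives $\mathbb P(|\Omega|>2dm)\le e^{-dm/3}\le\frac12e^{-m/\theta}$. ∎

*Proof of Theorem 3.3.* Take $\theta=8\nu$ and $C_1$ large enough for Theorem 4.5 to apply. We show that (4.1) makes $\Omega$ a probe set. Let $h=\lfloor n/(4\nu)\rfloor$. Since $p\le1$ forces $n\ge4\nu$, we have $h\ge n/\theta$.

Suppose a $\nu$-flat subspace $\mathcal W$ has more than $n\dim(\mathcal W)/(4\nu)$ blind indices. For each blind $j$, choose a nonzero $w_j\in\mathcal W$ as in Definition 3.2. The set $B$ of all blind indices satisfies $|B|\ge h\operatorname{rk}B$, where ranks refer to the vectors $w_j$.

Replace $B$ by a minimal nonempty subset with this property. Every proper subset $T\subset B$ then has $|T|\le h\operatorname{rk}T$, so $|B\setminus T|\ge h(\operatorname{rk}B-\operatorname{rk}T)$. By Theorem 2.4, $B$ contains $h$ disjoint bases.

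Let $E$ have columns $w_j$ for $j\in B$ and zero columns elsewhere. Its column space is $\nu$-flat, so its rows contain $\lfloor m/\nu\rfloor\ge m/\theta$ disjoint bases. Thus $E$ is $\theta$-redundant. Each nonzero column of $E$ has at least $m/\nu$ nonzero entries, of which at most $2\alpha m$ lie in $\Omega$. Therefore
$$|\operatorname{supp}(E)\cap\Omega|\le2\alpha\nu\|E\|_0\le\tfrac p8\|E\|_0,$$
contrary to (4.1). ∎

## Appendix A. Error Analysis and Proof of Theorem 3.5

Except in the final proof, we work under the assumptions of Theorem 3.5.

### A.1. Cleaning

**Lemma A.1.** *Suppose $\mathcal U\subseteq\operatorname{range}(L)$. Then Algorithm 2 either returns $(j,L(:,j))$ for some $j\in P$, or stalls. If it stalls, then*
$$|P'|\le K\operatorname{rank}\big(\Pi L(:,P')\big)\quad\text{for all }P'\subseteq P.\tag{A.1}$$

*Proof.* **Part 1: the invariant.** We claim that whenever Step 2 is reached, every $j\in P$ satisfies
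$$\operatorname{supp}\big(M(:,j)-L(:,j)\big)\subseteq\operatorname{supp}S(:,j),\qquad\|M(:,j)-L(:,j)\|_\infty\le\varepsilon_j.\tag{A.2}$$
Initially the difference is $S(:,j)$. By Lemma 4.1,
$$\|L(:,j)\|_2^2\le\|D(:,j)\|_2^2+a\|L(:,j)\|_\infty^2\le\|D(:,j)\|_2^2+\alpha\nu\|L(:,j)\|_2^2 .$$
Thus $\|L(:,j)\|_2\le2\|D(:,j)\|_2$, and $\|S(:,j)\|_\infty\le3\|D(:,j)\|_2\le\varepsilon_j$.

Now assume (A.2). Let $A$ have columns $L(:,j)/\varepsilon_j$ for $j\in P$, and put $F=X-A$. The entries of $F$ are at most one in absolute value. It has at most $a$ nonzero entries per column and $b$ per row. The Cauchy–Schwarz inequality gives
$$\|Fe_j\|_2\le\sqrt a,\qquad\|Fx\|_2\le\sqrt{ab}\,\|x\|_2,\qquad\|Fx\|_\infty\le\sqrt b\,\|x\|_2.\tag{A.3}$$

Suppose $\varphi_j(x)\le2$, and write $\rho=\Pi X(e_j-x)$. Then $\|x\|_2\le1/(8\sqrt b)$ and $\|\rho\|_2\le\sqrt{8a}$. Consider
$$u:=F(e_j-x)-\rho=\big(X(e_j-x)-\rho\big)-A(e_j-x).$$
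The first term on the right lies in $\mathcal U$, so $u\in\operatorname{range}(L)$. By (A.3),
$$\|u\|_2\le\big(1+\tfrac18+\sqrt8\big)\sqrt a\le4\sqrt a .$$
Lemma 4.1 then gives $\|u\|_\infty\le4\sqrt{\alpha\nu}\le1/8$. Since $y/\varepsilon_j-Ae_j=Fe_j-\rho=u+Fx$ and $\|Fx\|_\infty\le1/8$, we obtain
$$\|y-L(:,j)\|_\infty\le\varepsilon_j/4 .$$

Step 4 therefore sets $M_{ij}=D_{ij}=L_{ij}$ whenever $S_{ij}=0$. In both of its cases $|M_{ij}-y_i|\le\varepsilon_j/4$, so the new error is at most $\varepsilon_j/2$. This proves (A.2).

**Part 2: the returned column.** Distinct fractions with denominators at most $2^\tau$ differ by at least $2^{-2\tau}$. Hence (A.2) shows that Step 5 returns $L(:,j)$. In the setting of Remark 3.6, (A.2) shows that the limit exists and equals $L(:,j)$.

**Part 3: stalling.** Suppose $P'$ violates (A.1). At any iteration, let $H$ be the projector onto the row space of $\Pi A(:,P')$. Its trace is $\operatorname{rank}(\Pi L(:,P'))<|P'|/K$, so $H_{jj}<1/K$ for some $j\in P'$.

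The vector $x=He_j$, extended by zeros, satisfies $\|x\|_2^2<1/K$ and $\Pi A(e_j-x)=0$. By (A.3),
$$\|\Pi X(e_j-x)\|_2\le\|F(e_j-x)\|_2\le2\sqrt a .$$
Thus $\varphi_j(x)\le2$, and the algorithm does not stall. ∎

### A.2. Column Selection

By Lemma A.1, Algorithm 1 always has $\mathcal U\subseteq\operatorname{range}(L)$. Also, (A.1) holds whenever the condition of the while loop is evaluated.

The enlargement of $I$ is always possible. Since $g\le m/\nu$, the new space has $g$ disjoint pivot sets by Lemma 4.1. Each old pivot set indexes independent rows of the new matrix $L(:,J)$, so Theorem 2.4 applies.

**Lemma A.2.** *Whenever the condition of the while loop is evaluated:*

1. *If $L(:,j)\in\mathcal U$, then column $j$ passes, and $u_j=L(:,j)$.*
2. *If $\dim\mathcal U<r$, then some column outside $P$ fails.*

*Proof.* For (1), the vector $L(:,j)$ meets the definition of passing. Any other candidate differs from it in at most $2a<g$ positions of $I$. The two therefore agree on a pivot set, so they are equal.

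For (2), let $k=r-\dim\mathcal U\ge1$. The row space of $\Pi L$ is a $k$-dimensional subspace of the row space of $L$. By Lemma 4.1, applied in $\mathbb R^n$, at least $kn/\nu$ columns of $L$ lie outside $\mathcal U$. By (A.1), $|P|\le Kk\le kn/(8\nu)$. Hence the set
$$B=\{j\notin P:L(:,j)\notin\mathcal U\}$$
has at least $7kn/(8\nu)$ elements.

Suppose every $j\in B$ passes. Then $w_j=L(:,j)-u_j$ is a nonzero vector in $\operatorname{range}(L)$ with at most $2a$ nonzero entries in $I\cup\Omega_j$. It therefore vanishes on at least half of the $g=4a$ sets $I_q$. By averaging, there is a single $q$ such that $w_j(I_q)=0$ for at least $|B|/2>kn/(4\nu)$ indices $j$.

All these indices are blind for
$$\mathcal W=\{w\in\operatorname{range}(L):w(I_q)=0\}.$$
This space is $\nu$-flat. It has dimension $k$, because restriction to $I_q$ maps $\mathcal U$ onto $\mathbb R^{I_q}$. This contradicts the assumption that $\Omega$ is a probe set. ∎

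*Proof of Theorem 3.5.* A column removed from $P$ lies in $\mathcal U$ from then on, so it never fails again. The while loop therefore ends after at most $n$ iterations. At that point Lemma A.2 gives $\mathcal U=\operatorname{range}(L)$ and $\widehat L=L$, and (A.1) gives $P=\emptyset$. Since $L(:,J)$ is a basis of $\operatorname{range}(L)$ and $I_1$ is a pivot set, the CUR identity follows.

The set $I$ only grows, so the algorithm reads $gr\le4\alpha rm$ rows.

To count columns, consider an iteration of the while loop in which $\dim\mathcal U$ grows by $\Delta\ge0$. The columns that were in $P$ before this iteration and leave during it lie in the new $\mathcal U$. By (A.1) for the old $\mathcal U$, there are at most $K\Delta$ of them. The newly added column failed, so it lies outside the old $\mathcal U$ and can leave during this iteration only if $\Delta\ge1$. Thus at most $(K+1)\Delta$ columns leave. Every column that is read eventually leaves $P$, so at most $(K+1)r\le129\alpha rn$ columns are read.

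Finally, consider $\tau$-bit input. Algorithm 2 is called at most $2n$ times, and in each call each radius is halved $O(\tau+\log m)$ times. Every entry of $M$ is either an entry of $D$, or a multiple of the current $\varepsilon_j$ lying within $\varepsilon_j$ of $L_{ij}$. All linear systems that occur therefore have polynomial bit length. The rounding in Step 5 is done by continued fractions, and $I$ is updated by Theorem 2.4. ∎

*Proof of Theorem 3.1(1).* First suppose $\alpha<1/n$, so that $S=0$. If $\nu>2^{-10}n$, read all $mn\le2^{10}\nu m$ entries. Otherwise replace $\alpha$ by $1/n$, which increases $\alpha\nu mn$ by at most $\nu m$.

We may now assume $1/n\le\alpha\le2^{-10}/\nu$. Let $p=16\alpha\nu+C_1\nu\log(2\nu)/n$. If $p\le1$, Theorem 3.3 gives a probe set of size at most $2pmn$. If $p>1$, the set of all positions is such a probe set, by Lemma 4.1(3). By Theorem 3.5, the number of entries read is at most
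$$\min\{mn,\ 2pmn+133\alpha r\,mn\}=O(q_*).\qquad∎$$

## Appendix B. Expanders and the Proof of Proposition 3.4

Each residue class modulo $N$ contains at most $2m/N$ row indices and at most $2n/N$ column indices. This gives the bound on $|\Omega|$.

Let $\mathcal W$ be $\nu$-flat of dimension $k$, and let $z_1^T,\dots,z_m^T$ be the rows of an orthonormal basis matrix. For each residue $s$, put $H_s=\sum_{i\equiv s}z_iz_i^T$. Then $\sum_sH_s=\mathrm{Id}_k$ and $\|H_s\|_F\le\operatorname{tr}H_s\le2\nu/N$. Consequently, $\sum_s\|H_s\|_F^2\le2\nu k/N$.

Apply the bound $\|G-\frac dN\mathbf 1\mathbf 1^T\|_2\le d/(8\nu)$ to each matrix entry separately. This gives
$$\sum_t\Big\|\sum_sG_{st}H_s-\frac dN\mathrm{Id}_k\Big\|_F^2\le\frac{d^2}{64\nu^2}\cdot\frac{2\nu k}{N}.$$
Hence the Frobenius norm inside the sum exceeds $d/(2N)$ for at most $Nk/(8\nu)$ residues $t$. These account for at most $nk/(4\nu)$ columns.

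For any other column $j$, every unit vector $w\in\mathcal W$ satisfies $\sum_{i\in\Omega_j}w_i^2\ge d/(2N)$. Since $w_i^2\le\nu/m$, the vector $w$ has at least $dm/(2N\nu)>2\alpha m$ nonzero entries in $\Omega_j$. Thus $j$ is not blind. ∎

## Appendix C. Lower Bound: Proof of Theorem 3.1(2)

Let $m_0=\lceil m/\nu\rceil\le2m/\nu$ and $n_0=\lceil n/\nu\rceil\le2n/\nu$. Let $D_0$ consist of $r-1$ all-ones blocks of size $m_0\times n_0$, placed on disjoint rows and columns, with zeros elsewhere. Call the remaining rows and columns *free*. Since $\mu\ge8$, at least $m/2$ rows and $n/2$ columns are free, and $\nu\ge8$.

Suppose an algorithm makes at most $q$ queries on every admissible input. Run it on $D_0$ for at most $q$ queries, and let $\Gamma$ be the set of positions it reads. It suffices to find a free rectangle $I_0\times J_0$ of size $m_0\times n_0$ in which $\Gamma$ has at most $\alpha n$ positions per row and $\alpha m$ per column.

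Indeed, given such a rectangle, set
$$L^\pm=D_0\pm\mathbf 1_{I_0\times J_0},\qquad S^\pm=\mp\mathbf 1_{\Gamma\cap(I_0\times J_0)} .$$
Both pairs are admissible, and $L^\pm$ have condition number one. Both sums agree with $D_0$ on $\Gamma$, so the algorithm gives the same output for both. Since $\|L^+-L^-\|_2=2\|L^\pm\|_2$, its relative error is at least one for one of them.

**Case 1: $q\le\alpha\nu mn/64$.** Choose $2m_0$ free rows and $2n_0$ free columns uniformly at random. Each position lies in the resulting rectangle with probability at most $(8/\nu)^2$. Some choice therefore contains at most $\alpha mn/\nu$ positions of $\Gamma$.

In that rectangle, at most $m/\nu\le m_0$ rows have more than $\alpha n$ such positions, and at most $n/\nu\le n_0$ columns have more than $\alpha m$. Delete these rows and columns, and choose $I_0$ and $J_0$ from the rest.

**Case 2: $q\le m\min\{n,\nu\log\nu\}/2000$.** We find a rectangle disjoint from $\Gamma$. If $\nu<64$, then $q<m/4$. Hence at least $m/4\ge m_0$ free rows are entirely unread, which suffices.

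Suppose $\nu\ge64$, and put $\delta=4q/m$. At least $m/4$ free rows contain at most $\delta$ positions of $\Gamma$. Choose $J_0$ uniformly among the $n_0$-subsets of the free columns. Since $\delta\le n/4$ and $\delta\le\nu\log(\nu)/32$, each such row has no read position in $J_0$ with probability at least
$$\Big(1-\frac{n_0}{n/4}\Big)^{\delta}\ge\Big(1-\frac8\nu\Big)^\delta\ge e^{-16\delta/\nu}\ge\nu^{-1/2}.$$
For some $J_0$, the number of these rows is therefore at least $m/(4\sqrt\nu)\ge2m/\nu\ge m_0$. Choose $I_0$ among them.

A correct algorithm must exceed both bounds on $q$, which gives $Q\ge cq_*$. ∎

**Remark C.1.** A nonadaptive algorithm needs at least $mn/8$ entries, even when $S=0$. Suppose it leaves a set $I_0$ of $m_0$ free rows unread in some free column $j$. Choose $n_0$ free columns $J_0$ with $j\notin J_0$. The algorithm cannot distinguish a last block on $I_0\times J_0$ from one on $I_0\times(J_0\cup\{j\})$. It must therefore read at least $m/4$ entries in each of the at least $n/2$ free columns.

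## Appendix D. Proof of Proposition 3.7

Let $a=\lfloor\alpha m\rfloor\ge\alpha m/2$ and $b'=\lfloor\alpha n/2\rfloor\ge\alpha n/4$. Since $m/(4\gamma)\ge4\alpha m\ge16$, there is a multiple $z$ of four with $m/(4\gamma)\le z<m/(2\gamma)$. It satisfies $z\ge4a$ and $a/z>\gamma\alpha$. Fix a set $Z$ of $z$ rows.

We construct $S$ while the algorithm runs. When $(i,j)$ is first read, set $S_{ij}=1$ if all of the following hold, and set $S_{ij}=0$ otherwise:

- $i\in Z$, and at least $z/2$ positions of $Z\times\{j\}$ have already been read;
- row $i$ has fewer than $b'$ outliers so far;
- column $j$ has fewer than $a$ outliers so far.

Suppose the algorithm outputs $J$ after $q\le mn/(512\gamma^2)\le z^2n/(32m)$ queries. At most $2q/z$ columns have received outliers. Hence the number of rows with $b'$ outliers is at most
$$\frac{2qa}{zb'}\le\frac{8qm}{zn}\le\frac z4 .$$

Mark a position of $Z\times J$ if it is an outlier, or if it is unread and its column has fewer than $a$ outliers. We claim that each column of $J$ has at least $a$ marks. This is clear if it has $a$ outliers. Otherwise, an unmarked position of $Z\times\{j\}$ is among the first $z/2$ read there, or lies in a row with $b'$ outliers. That leaves at least $z/4\ge a$ marks.

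Some row therefore has at least $a|J|/z>\gamma\alpha|J|$ marks. Turn its unread marked positions into outliers until it has more than $\gamma\alpha|J|$ outliers in $J$. Set all other unread entries of $S$ to zero.

This row now has at most
$$b'+\gamma\alpha|J|+1\le\frac{\alpha n}2+\frac{\alpha n}4+1\le\alpha n$$
outliers. Every other row has at most $b'$, and every column has at most $a$. Thus $S$ is $\alpha$-sparse and agrees with all the answers given, yet $S(:,J)$ is not $\gamma\alpha$-sparse. This is a contradiction. ∎
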